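\documentclass[10pt]{article}
\usepackage[a4paper,margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Square-Root Rate Transfer: Sharp Bounds for Stochastic Gradient Descent from its SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Walton's rate-transfer theorem carries a Lyapunov bound from a stochastic differential equation (SDE) to a stochastic gradient method, at an additive cost of the order of the stepsize $\alpha$. That cost is as large as the effect of the noise itself. We show that the square root of the bound transfers at cost $\alpha^{1-1/p}$ when the noise has $p$ moments and $p$ is large enough for the growth of the model. The covariance may be state dependent and degenerate, the Lyapunov function need not be differentiable, and no convexity is assumed. If the Lyapunov function has a locally Lipschitz Hessian, the cost falls to $\alpha$, even for a Lipschitz drift and Markovian noise. Both exponents are optimal. The algorithm therefore inherits the leading constant of the SDE bound as well as its rate.
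\end{abstract}
\noindent\textbf{Keywords:} Stochastic Approximation, Stochastic Differential Equations, Wasserstein Distance

\section{Introduction}

A diffusion model of stochastic gradient descent (SGD) records both the mean and the covariance of an update. A Lyapunov calculation for this model predicts how fast the error falls and the level at which it settles. We ask how much of that prediction is valid for the algorithm.

Take the recursion and the diffusion
\[
X_{n+1}=X_n+\alpha_n\{b(X_n)+\varepsilon_{n+1}\},\qquad
dZ_t=b(Z_t)\,dt+\sqrt{\alpha(t)}\,\sigma(Z_t)\,dB_t ,
\]
where the noise is conditionally centred with covariance $\sigma\sigma^\top(X_n)$, and iteration $n$ corresponds to time $t_n=\sum_{k<n}\alpha_k$. Let $V\ge0$ satisfy $\cL_tV\le-\lambda(t)V+g(t)$ for the generator $\cL_t$. With $R(s,t)=\exp\{-\int_s^t\lambda\}$ and $Z_0=X_0$, It\^o's formula gives
\begin{equation}\label{eq:En}
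\textrm{SDE bound:}\qquad
\E V(Z_{t_n})\le\cE_n:=R(0,t_n)\E V(X_0)+\int_0^{t_n}R(s,t_n)g(s)\,ds .
\end{equation}
For this introduction, let $\alpha_n=h$ and let $\lambda>0$ be constant. Under smoothness and $p$th-moment conditions, Walton \cite[Theorem 2]{walton} proves that
\[
\E V(X_n)\le\cE_n+Ch .
\]
In typical applications $g$ is itself of order $h$. The term $Ch$ then hides everything that the SDE says about the covariance.

Under weaker conditions, Theorem~\ref{thm:main} gives
\[
\textrm{SGD bound:}\qquad
\sqrt{\E V(X_n)}\le\sqrt{\cE_n}+Ch^{1-1/r}.
\]
Here $r>2$ as soon as $p$ exceeds a threshold set by the growth of $V$, and $r=p$ for all large enough $p$. Thus, if the SDE bound settles at $ch$, the algorithm settles below $ch+O(h^{3/2-1/r})$, with the same $c$. Theorem~\ref{thm:smooth} replaces $h^{1-1/r}$ by $h$ when $\nabla^2V$ is locally Lipschitz. It allows Markovian noise, which is left for future work in \cite{walton}, and its least regular case contains Walton's all-iteration bound. Proposition~\ref{prop:sharp} shows that neither exponent can be raised.

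We give three applications. Strongly convex SGD stays within $h^{1-1/p}$ of its SDE in Wasserstein distance for all time. The $O(h)$ neighbourhood for stochastic Heavy Ball acquires an explicit leading constant. For Markovian SGD under the Polyak--\L ojasiewicz (PL) condition, we obtain an unimprovable leading constant in terms of the long-run covariance at the minimizers.

\subsection{Related work.}

The closest work is \cite{walton}. We take from it the problem, the stability criterion used in our examples, and the device of restarting the SDE on fixed windows, which has a precursor in Borkar and Mitter \cite{bm}. Finite-horizon diffusion approximations of SGD are developed in \cite{lte,fontaine}. Uniform-in-time weak errors of second order are known under strong convexity, for smooth test functions and a modified drift \cite{feng,liwang,brehier}. We keep the original drift and assume no contraction between trajectories.

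Quantitative Gaussian approximations near a stable root are given by Wang et al.\ \cite{wang}, Kong and Srikant \cite{kong}, and Zhang and Xie \cite{zx}. The last obtain sharp Wasserstein rates for Markovian recursions with a positive definite limiting covariance and more than four moments. In that setting their Gaussian approximation term, of order $\alpha_n$ before normalization, is smaller than ours. Theorem~\ref{thm:main} requires neither an equilibrium nor a lower bound on the covariance, and in this generality order $\alpha_n$ is false.

For linear Markovian recursions, exact mean-square constants appear in \cite{cdbm,lauand}. Asymptotic covariances and bias expansions for nonlinear recursions with a stable root appear in \cite{bcdkm,ag}. The general Lyapunov theorem of Haque and Maguluri \cite{hm} concerns functions comparable to a squared norm; see \cite{cm} for a survey. For Markovian SGD under the PL condition, the bounds of \cite{kar,sarkar} have order $t_{\rm mix}/n$ up to logarithms. Theorem~\ref{thm:smooth} preserves the SDE constant for a general $V$, whose zero set need not consist of equilibria.

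Several of our tools are borrowed. Proposition~\ref{prop:clt} is a multivariate martingale estimate, for the terminal sum only, at the scale of Sakhanenko's scalar coupling \cite{sakhanenko}. Its proof combines Lindeberg replacement with a Gaussian convolution inequality, as in Fang, Koike and Su \cite{fks}; see also \cite{mclt}, and \cite{emz,fsww} for independent summands with general covariance. Our convolution estimate follows the moment-matching argument of Chen and Niles-Weed \cite{cnw} and the transport comparison of Peyre \cite{peyre}. We sum the replacement errors with a power form of the elliptical potential lemma \cite{cva}. We also use Glaeser's inequality \cite{glaeser} and the Poisson-equation method \cite{bmp}, with a second Poisson equation for the covariance as in \cite{wang}.

\section{The square-root transfer framework}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for an operator norm, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Put $\br x=(1+|x|^2)^{1/2}$ and $A:A'=\tr(A^\top A')$.

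The quadratic Wasserstein distance between the laws of $\xi$ and $\xi'$ is $\W(\xi,\xi')$. It does not increase when both laws are convolved with the same law. Its square is jointly convex under mixtures \cite[Theorem 4.8]{villani}, so it can be bounded by conditioning.

\subsection{Stochastic approximation and the associated SDE}

The iterates $X_n\in\R^d$ are adapted to a filtration $(\F_n)$ and satisfy
\begin{equation}\label{eq:sa}
X_{n+1}=X_n+\alpha_n\{b(X_n)+\varepsilon_{n+1}\}.
\end{equation}
The stepsizes are deterministic, $0<\alpha_n\le\alpha_{\max}$ for a fixed $\alpha_{\max}$, and $t_n\to\infty$. Set $\alpha(t)=\alpha_n$ on $[t_n,t_{n+1})$. For a fixed $T>0$, define
\[
N_T(m)=\min\{n>m:t_n-t_m\ge T\},\qquad m_0=0,\qquad m_{j+1}=N_T(m_j).
\]
Each window has length less than $T+\alpha_{\max}$.

Let $\sigma:\R^d\to\R^{d\times q}$ and $A=\sigma\sigma^\top$. We denote by $Z^{s,x}$ the solution of the SDE started from $x$ at time $s$, driven by a Brownian motion independent of the iterates. Its transition operators and generator are
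\[
P_{s,t}V(x)=\E V(Z_t^{s,x}),\qquad
\cL_tV=b\cdot\nabla V+\tfrac12\alpha(t)\,A:\nabla^2V .
\]

\subsection{Lyapunov bounds for the associated SDE}

Throughout, $\lambda$ and $g$ are nonnegative, locally integrable functions of time, and $\cE_n$ is defined by \eqref{eq:En}. The main theorem needs only the envelope
\begin{equation}\label{eq:env}
P_{s,t}V(x)\le R(s,t)V(x)+\int_s^tR(u,t)g(u)\,du,\qquad s\le t .
\end{equation}
For nonnegative $V\in C^2$ and Lipschitz coefficients, \eqref{eq:env} follows from $\cL_tV\le-\lambda(t)V+g(t)$; see \cite[Appendix B]{walton}.

\subsection{The transfer mechanism}

\noindent\emph{Comparison on a window.}
On one window, the algorithm and the SDE both fluctuate by about $\sqrt h$ around the noiseless recursion. We show that both are within $h^{1-1/r}$ of the same Gaussian law. This compares the $L^2$ norms of any locally Lipschitz observable, and we apply it to $\sqrt V$.

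\smallskip\noindent\emph{Restarting.}
In terms of $u=\sqrt{\E V}$, the envelope \eqref{eq:env} acts by a map $u\mapsto(Ru^2+G)^{1/2}$. This map is $\sqrt R$-Lipschitz. Errors from earlier windows are therefore damped, and the SDE bound itself is left unchanged.

\smallskip\noindent\emph{Why square roots help.}
The discretization displaces the state by $O(h)$, which changes $V$ by about $h|\nabla V|$. A nonnegative function with bounded Hessian satisfies $|\nabla V|\le C\sqrt V$. The discretization error thus shrinks as the algorithm converges.

\section{Sharp rate transfer under primitive assumptions}

\subsection{Primitive assumptions}

\begin{assumption}\label{ass:main}
There are $L<\infty$, $v,\kappa\ge0$ and $p\ge v+2$ such that the following hold.
\begin{enumerate}
\item[\rm(i)] The maps $b$ and $\sigma$ are $L$-Lipschitz, $|b(0)|+|\sigma(0)|\le L$, $b\in C^1$, and
\[
|Db(x)-Db(y)|\le L(\br x+\br y)^\kappa|x-y| .
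\]
\item[\rm(ii)] $\E[\varepsilon_{n+1}\mid\F_n]=0$, $\ \E[\varepsilon_{n+1}\varepsilon_{n+1}^\top\mid\F_n]=A(X_n)$, and $\E[|\varepsilon_{n+1}|^p\mid\F_n]\le L\br{X_n}^p$.
\item[\rm(iii)] $V\ge0$ and $|\sqrt{V(x)}-\sqrt{V(y)}|\le L(\br x+\br y)^{v/2}|x-y|$.
\end{enumerate}
\end{assumption}

Walton assumes Lipschitz $b,\sigma\in C^3$ with second derivatives $O(\br x^\kappa)$, a nonnegative $V\in C^2$ with $|\nabla V|+|\nabla^2V|=O(\br x^v)$, and (ii) with $p\ge v+\kappa+2$. By Lemma~\ref{lem:glaeser}, these conditions imply Assumption~\ref{ass:main} with the same exponents. Only the growth of the Hessian matters for (iii), so quadratic functions have $v=0$ here.

Call $r$ \emph{admissible} if
\begin{equation}\label{eq:adm}
2\le r\le p,\qquad v+2+2(\kappa+1)(1-2/r)\le p .
\end{equation}
The value $r=2$ is always admissible, and some $r>2$ is admissible whenever $p>v+2$. The value $r=p$ is admissible if $p\ge v+2\kappa+4$, and for every $p\ge2$ if $v=\kappa=0$.

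\subsection{Main rate-transfer theorem}

Write $M_p=\sup_n\E\br{X_n}^p$ and
\[
\ell_{m,n}=\Big(\sum_{k=m}^{n-1}\alpha_k^r\Big)^{1/r}=\Big(\int_{t_m}^{t_n}\alpha(s)^{r-1}ds\Big)^{1/r}.
\]

\begin{theorem}[Square-Root Transfer Theorem]\label{thm:main}
Let Assumption~\ref{ass:main} hold and let $r$ be admissible. There is a constant $C$, depending only on $L,v,\kappa,p,r,d,q,T,\alpha_{\max}$, with the following properties. If $m\le n\le N_T(m)$ and $\E\br{X_m}^p<\infty$, then
\begin{equation}\label{eq:window}
\W\big(X_n,Z_{t_n}^{t_m,X_m}\big)+\Big|\sqrt{\E V(X_n)}-\sqrt{\E P_{t_m,t_n}V(X_m)}\Big|
\le C\big(\E\br{X_m}^p\big)^{1/2}\ell_{m,n}.
\end{equation}
If $M_p<\infty$ and \eqref{eq:env} holds, then for every $n$,
\begin{equation}\label{eq:global}
\sqrt{\E V(X_n)}\le\sqrt{\cE_n}+C\sqrt{M_p}\sum_{j:\,m_j<n}\sqrt{R(t_{m_{j+1}\wedge n},t_n)}\;\ell_{m_j,\,m_{j+1}\wedge n}.
\end{equation}
\end{theorem}

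The proof is in Appendices~\ref{app:gauss} and~\ref{app:main}.

Suppose that $\lambda>0$ is constant. For $\alpha_n=h$, the sum in \eqref{eq:global} is dominated by a geometric series and is $O(h^{1-1/r})$. For $\alpha_n=a(n+n_0)^{-\vartheta}$ with $0<\vartheta<1$, it is $O(\alpha_n^{1-1/r})$. Indeed, windows with $m_j\ge n/2$ have stepsizes $O(\alpha_n)$, and the others contribute $O(e^{-cn^{1-\vartheta}})$.

\subsection{Smooth Lyapunov functions and dependent noise}

Regularity of $V$ can take the place of regularity of $b$. It also permits noise that is a martingale difference only up to a telescoping term. In this subsection $A$ is a positive semidefinite matrix field, which enters only through $\cL_t$.

\begin{assumption}\label{ass:smooth}
There are $L<\infty$, $v\ge0$, $\beta\in[0,1]$ and $p\ge v+2+\beta$ such that the following hold.
\begin{enumerate}
\item[\rm(i)] The map $b$ is $L$-Lipschitz, $|b(0)|+|A(0)|\le L$, and $|A(x)-A(y)|\le L(\br x+\br y)|x-y|$.
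\item[\rm(ii)] There are adapted processes $\zeta,U,\rho,Q,S$ with $\E[\zeta_{n+1}\mid\F_n]=0$ and
\begin{align*}
\varepsilon_{n+1}&=\zeta_{n+1}+U_n-U_{n+1}+\alpha_n\rho_{n+1},\\
\E[\zeta_{n+1}\zeta_{n+1}^\top\mid\F_n]&=A(X_n)+Q_n-\E[Q_{n+1}\mid\F_n]+\alpha_nS_n .
\end{align*}
The $L^p$ norms of $X_n,\zeta_n,U_n,\rho_n$ and the $L^{p/2}$ norms of $Q_n,S_n$ are at most $L$. Either $U\equiv Q\equiv0$, or $|\alpha_{n+1}-\alpha_n|\le L\alpha_n^2$ for all $n$.
\item[\rm(iii)] $V\in C^2$ is nonnegative, $V(0)+|\nabla V(0)|\le L$, and
\[
|\nabla^2V(x)|\le L\br x^v,\qquad|\nabla^2V(x)-\nabla^2V(y)|\le L(\br x+\br y)^v|x-y|^\beta .
\]
\end{enumerate}
\end{assumption}

\begin{theorem}[Transfer for smooth Lyapunov functions]\label{thm:smooth}
Let Assumption~\ref{ass:smooth} hold. Suppose that $\lambda\le L$ and
\begin{equation}\label{eq:gen}
\cL_tV(x)\le-\lambda(t)V(x)+g(t)+L\alpha(t)\br x^{p/2}\sqrt{V(x)} .
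\end{equation}
Then, for every $n$, with $C$ depending only on $L,v,\beta,p,d,\alpha_{\max}$,
\begin{equation}\label{eq:smooth}
\begin{aligned}
\sqrt{\E V(X_n)}\le{}&\Big(\cE_n+C\int_0^{t_n}R(s,t_n)\alpha(s)^{1+\beta}ds\Big)^{1/2}\\
&+C\int_0^{t_n}\sqrt{R(s,t_n)}\,\alpha(s)\,ds+C\alpha_n+C\alpha_0\sqrt{R(0,t_n)} .
\end{aligned}
\end{equation}
If $U\equiv Q\equiv0$, then also
\begin{equation}\label{eq:additive}
\E V(X_n)\le\cE_n+C\int_0^{t_n}R(s,t_n)\big\{\alpha(s)\sqrt{y(s)}+\alpha(s)^{1+\beta}\big\}\,ds,
\end{equation}
where $y(s)=\E V(X_k)$ for $s\in[t_k,t_{k+1})$.
\end{theorem}

The proof is in Appendix~\ref{app:smooth}. For constant $\lambda>0$ and $\alpha_n=h$, \eqref{eq:smooth} reads
\[
\sqrt{\E V(X_n)}\le(\cE_n+Ch^{1+\beta})^{1/2}+Ch .
\]

Walton's hypotheses, including $M_p<\infty$, give Assumption~\ref{ass:smooth} with $\beta=0$ and $\zeta=\varepsilon$. Since $y$ is bounded, \eqref{eq:additive} then yields his all-iteration bound. Under his hypotheses, with constant $h$ and $\lambda>0$, the two theorems together give
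\[
\E V(X_n)\le\cE_n+C\min\big\{h,\ h^{1-1/r}\sqrt{\cE_n}+h^{2-2/r}\big\}.
\]
For $r>2$ the second entry is $o(h)$ once $\cE_n=o(h^{2/r})$, and in particular when $\cE_n=O(h)$.

The next result verifies the noise condition for a Markov chain whose kernel may depend on the iterate. Kernels are viewed as operators on bounded measurable functions with the supremum norm.

\begin{proposition}[Markovian noise]\label{prop:markov}
Let $X_{n+1}=X_n+\alpha_nF(X_n,\Theta_{n+1})$, where $\Theta$ is adapted and $\mathbb P(\Theta_{n+1}\in\cdot\mid\F_n)=K_{X_n}(\Theta_n,\cdot)$, with $F$ and $K$ jointly measurable. Let $\Pi_x$ denote integration against an invariant law of $K_x$. Suppose that $F(\cdot,z)$ is $L$-Lipschitz, that $|F(0,z)|\le L$, and that for some $\varrho<1$,
\[
\|K_x^j-\Pi_x\|_{\rm op}\le L\varrho^j,\qquad
\|K_x-K_y\|_{\rm op}\le\frac{L|x-y|}{\br x+\br y},\qquad
|\alpha_{n+1}-\alpha_n|\le L\alpha_n^2 .
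\]
If $M_p<\infty$, then Assumption~\ref{ass:smooth}(i)--(ii) holds, for a larger $L$, with
\[
b(x)=\Pi_xF(x,\cdot),\qquad
A(x)=\lim_{N\to\infty}\frac1N\operatorname{Cov}\Big(\sum_{k=1}^NF(x,\Theta_k^x)\Big),
\]
where $\Theta^x$ is the stationary chain with kernel $K_x$.
\end{proposition}

\subsection{Optimality of the exponents}

\begin{proposition}[Lower bounds]\label{prop:sharp}
For each $h=1/N$, $N\ge2$, there are recursions with $\alpha_n=h$ and $\cL_tV\le-\lambda V+g$ that have the following properties. The constants in the assumptions, a bound on $M_p$, and $\lambda,c>0$ do not depend on $h$.
\begin{enumerate}
\item[\rm(a)] Given $p\ge2$, Assumption~\ref{ass:main} and Walton's assumptions hold with $v=\kappa=0$, and
$\sqrt{\E V(X_n)}\ge\sqrt{\cE_n}+ch^{1-1/p}$ for all $n\ge N$.
\item[\rm(b)] Given $\beta\in[0,1]$, Assumption~\ref{ass:smooth} holds with $v=0$ and $p=2+\beta$, and
$\sqrt{\E V(X_n)}\ge\sqrt{\cE_n}+ch^{(1+\beta)/2}$ for all $n\ge N$.
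\item[\rm(c)] There is no noise, $b$ and $V$ are smooth and independent of $h$, $\cE_N=0$, and $\sqrt{V(X_N)}\ge ch$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:sharp}. In (a) and (b), the noise and $V$ vary with $h$. Optimality is thus among bounds whose constants depend only on the constants in the assumptions. Part (a) also shows that two moments alone allow no improvement on Walton's order. Part (c) shows that no further smoothness or integrability gives an error $o(h)$.

\section{Applying the method}

\subsection{How to apply the theorems}

First identify $b$ and $A$, using the long-run covariance when the noise is Markovian. Next prove the SDE estimate, keeping its constants, and check that $M_p<\infty$. Finally, use Theorem~\ref{thm:smooth} if $V$ has a locally Lipschitz Hessian, and Theorem~\ref{thm:main} for rougher observables.

For martingale noise we use the stability criterion of \cite[Proposition 3 and Appendix C]{walton}, in the following form. Under Walton's assumptions, suppose that $W\in C^2$ is nonnegative, has bounded Hessian, and satisfies $1+W\asymp\br x^2$ and $\cL_tW\le-cW+C$ with $c>0$. If $\E\br{X_0}^p<\infty$, then $M_p$ is bounded uniformly over all sufficiently small constant stepsizes.

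\subsection{Strongly convex stochastic gradient descent}

Let $b=-\nabla f$, where $f\in C^4$ is $\mu$-strongly convex with minimizer $x^\star$ and has bounded second and third derivatives. Let $\sigma\in C^3$ have bounded first and second derivatives; it may vanish or change rank. Assume Assumption~\ref{ass:main}(ii) for some $p\ge2$, and $\E\br{X_0}^p<\infty$. Take $\alpha_n=h$ small.

\smallskip\noindent\emph{Generator estimate.}
Drive two solutions $Z,Z'$ by the same Brownian motion. For $hL^2\le\mu$,
\[
\tfrac{d}{dt}\E|Z_t-Z'_t|^2\le(-2\mu+hL^2)\,\E|Z_t-Z_t'|^2\le-\mu\,\E|Z_t-Z_t'|^2 .
\]

\noindent\emph{Theorem assumptions.}
We have $v=\kappa=0$, so $r=p$ is admissible. The stability criterion applies with $W=|x-x^\star|^2$.

\smallskip\noindent\emph{Transfer.}
Let $Z_0=X_0$. For $m\le n\le N_T(m)$, \eqref{eq:window} and the triangle inequality give
\[
\W(X_n,Z_{t_n})\le e^{-\mu(t_n-t_m)/2}\,\W(X_m,Z_{t_m})+Ch^{1-1/p}.
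\]
Summing over windows yields
\[
\sup_n\W(X_n,Z_{t_n})\le Ch^{1-1/p}.
\]
Hence, in any norm, the root-mean-square errors of SGD and of its SDE differ by $O(h^{1-1/p})$ at all times. The example in Proposition~\ref{prop:sharp}(a) has $f=x^2/2$ and $\sqrt V$ uniformly Lipschitz, so this Wasserstein exponent is also optimal.

\subsection{Stochastic Heavy Ball}

Take the recursion and hypotheses of \cite[Section 4.3]{walton}. The state is $(x,u)$, the drift is $(u,-\sqrt\mu\,u-\nabla f(x))$ with $f$ as above, and $h$ is small. The noise acts on $u$, has three moments, and satisfies $\tr A\le\varsigma^2$.

\smallskip\noindent\emph{Generator estimate.}
For
\[
V=f(x)-f(x^\star)+\tfrac12|u|^2+\tfrac{\sqrt\mu}2(x-x^\star)\cdot u+\tfrac\mu4|x-x^\star|^2,
\]
it is shown there that $\cL_tV\le-\frac{\sqrt\mu}2V+\frac12\varsigma^2h$ and that $M_3$ is bounded uniformly in $h$.

\smallskip\noindent\emph{Theorem assumptions.}
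The Hessian of $V$ is bounded and Lipschitz. So Assumption~\ref{ass:smooth} holds with $v=0$, $\beta=1$ and $p=3$, without any further hypothesis.

\smallskip\noindent\emph{Transfer.}
Write $V_n$ for the value of $V$ at iteration $n$. Theorem~\ref{thm:smooth} gives
\[
\sqrt{\E V_n}\le\Big(e^{-\sqrt\mu\,nh/2}\,\E V_0+\frac{\varsigma^2h}{\sqrt\mu}\Big)^{1/2}+Ch .
\]
The neighbourhood $Ch$ of \cite{walton} becomes $\varsigma^2h/\sqrt\mu+O(h^{3/2})$.

\subsection{Markovian SGD under the PL condition}

Take the setting of Proposition~\ref{prop:markov} with $b=-\nabla f$. Let $f\in C^3$ have bounded second and third derivatives, minimum value $0$, and set of minimizers $\mathcal M\neq\emptyset$. Assume that $|\nabla f|^2\ge2\mu f$ and
\[
\Lambda:=\sup_{x\in\mathcal M}A(x):\nabla^2f(x)<\infty .
\]
Let $\alpha_n=a/(n+n_0)$ with $\mu a>1$, and let $\E\br{X_0}^4<\infty$. If $\mathcal M$ is unbounded, assume also that $M_4<\infty$.

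\smallskip\noindent\emph{Generator estimate.}
The PL condition implies $f(x)\ge\frac\mu2|x-x'|^2$, where $x'$ is a nearest point of $\mathcal M$ \cite[Theorem 2]{karimi}. Since $\br{x'}\le C\br x$, the values of $A:\nabla^2f$ at $x$ and $x'$ differ by at most $C\br x^2|x-x'|$. Therefore
\[
\cL_tf(x)\le-2\mu f(x)+\tfrac12\Lambda\alpha(t)+C\alpha(t)\br x^2\sqrt{f(x)},
\]
which is \eqref{eq:gen} with $p=4$.

\smallskip\noindent\emph{Theorem assumptions.}
Here $v=0$ and $\beta=1$. For bounded $\mathcal M$, we verify $M_4<\infty$ at the end of Appendix~\ref{app:smooth}.

\smallskip\noindent\emph{Transfer.}
For $k<n$ and $s\in[t_k,t_{k+1})$,
\[
R(s,t_n)=\Big(\frac{k+n_0}{n+n_0}\Big)^{2\mu a}\Big\{1+O\Big(\frac1{k+1}\Big)\Big\}.
\]
Summing over $k$ gives $\cE_n=\Lambda a^2/\{2(2\mu a-1)n\}+O(n^{-2})$. The first integral in \eqref{eq:smooth} is $O(n^{-2})$, and the terms on its second line are $O(n^{-1})$. Thus
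\[
\E f(X_n)\le\frac{\Lambda a^2}{2(2\mu a-1)\,n}+O(n^{-3/2}).
\]

\noindent\emph{Discussion.}
The leading constant is attained by $f=\mu|x|^2/2$ with additive i.i.d.\ noise. It involves the chain only through its long-run covariance on $\mathcal M$, which can be far smaller than the mixing-time factor in \cite{kar,sarkar}. Our remainder still depends on the mixing constants, and those papers also give high-probability bounds, which we do not.

\section{Conclusion and extensions}

Comparing square roots reduces the cost of rate transfer below the noise level, so the constants of an It\^o calculation become constants for the algorithm. The remaining cost is governed by the moments of the noise and the regularity of $V$, and the examples match both upper bounds.

Some limitations remain. Like \cite{walton}, we require $M_p<\infty$ and do not track the constants in the remainders. When $p=v+2$, Theorem~\ref{thm:main} gives only $r=2$, and we do not know the best exponent in the range where \eqref{eq:adm} excludes $r=p$. We have not treated Markovian noise with nonsmooth $V$, or functionals of the whole path.

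\appendix

\section{Gaussian comparison without ellipticity}\label{app:gauss}

This appendix has three results. The first bounds the cost of one Gaussian replacement, and the second sums these costs along a martingale. The third adjusts the covariance of an increment while keeping its higher moments under control. We enlarge the probability space whenever independent Gaussian vectors are needed.

\begin{lemma}[One replacement]\label{lem:one}
Let $\Sigma\succeq4I$ and $G\sim N(0,\Sigma)$. Let $\xi$ be centred, with $|\xi|\le2$ and covariance $\Gamma$, where $\tr\Gamma\le1$. Let $\chi\sim N(0,\Gamma)$, and let $\xi,\chi$ be independent of $G$. Then
\[
\W(G+\xi,G+\chi)\le\sum_{\eta\in\{\xi,\chi\}}\E\big[|\eta|\,(\eta^\top\Sigma^{-1}\eta)\,e^{|\eta|^2/8}\big].
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $G$. Put $a_z=z^\top\Sigma^{-1}z\le|z|^2/4$ and $e_z(y)=\exp(z^\top\Sigma^{-1}y-a_z/2)$, the density of $G+z$ with respect to $\nu$. For $\eta\in\{\xi,\chi\}$, the density of $G+\eta$ is $f_\eta=\E e_\eta$. Since $\eta$ is centred, Jensen's inequality gives $f_\eta\ge e^{-1/8}$. For $\varphi\in C_c^\infty$,
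\[
\E\varphi(G+\eta)-\E\varphi(G)=\int\nabla\varphi\cdot j_\eta\,d\nu,\qquad j_\eta(y):=\int_0^1\E[\eta\,e_{t\eta}(y)]\,dt .
\]
A Gaussian integration gives
\[
\int\big(e_z(y)-1-z^\top\Sigma^{-1}y\big)^2\,\nu(dy)=e^{a_z}-1-a_z\le\tfrac12a_z^2e^{a_z}.
\]
Apply this with $z=t\eta$ and use Minkowski's inequality. We obtain
\begin{equation}\label{eq:flux}
\big\|j_\eta(y)-\tfrac12\Gamma\Sigma^{-1}y\big\|_{L^2(\nu)}\le\frac1{3\sqrt2}\,\E\big[|\eta|\,a_\eta\,e^{|\eta|^2/8}\big].
\end{equation}

Set $f_t=(1-t)f_\chi+tf_\xi$. The measures $\nu_t=f_t\nu$ solve $\partial_t\nu_t+\operatorname{div}(w_t\nu_t)=0$ with $w_t=(j_\xi-j_\chi)/f_t$. For a narrowly continuous solution of this equation with finite second moments, $\W(\nu_0,\nu_1)\le\int_0^1\|w_t\|_{L^2(\nu_t)}dt$ \cite[Theorem 8.3.1]{ags}. Here $\|w_t\|_{L^2(\nu_t)}\le e^{1/16}\|j_\xi-j_\chi\|_{L^2(\nu)}$. The linear term in \eqref{eq:flux} is the same for $\xi$ and $\chi$, and $e^{1/16}\le3\sqrt2$, so the result follows.
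\end{proof}

\begin{proposition}[Martingale comparison]\label{prop:clt}
Let $r\ge2$, and let $\xi_1,\dots,\xi_N$ be martingale differences in $\R^d$ for a filtration $(\G_k)$. Suppose that
\[
\E[\xi_k\xi_k^\top\mid\G_{k-1}]=\Gamma_k,\qquad\E[|\xi_k|^r\mid\G_{k-1}]\le\mu_k,
\]
with $\Gamma_k$ and $\mu_k$ deterministic. Then
\[
\W\Big(\sum_k\xi_k,\ N\big(0,\textstyle\sum_k\Gamma_k\big)\Big)\le C_r\,d\,\Big(\sum_k\mu_k\Big)^{1/r}.
\]
\end{proposition}

\begin{proof}
By scaling, assume that $\sum_k\mu_k=1$. Then $\tr\Gamma_k\le\mu_k^{2/r}\le1$. Write $\E_k=\E[\,\cdot\mid\G_{k-1}]$.

\emph{Truncation.}
Let $c_k=\E_k[\xi_k1_{|\xi_k|>1}]$ and $\xi_k'=\xi_k1_{|\xi_k|\le1}+c_k$. Then $\E_k\xi_k'=0$, $|\xi'_k|\le2$ and $\E_k|\xi_k'|^r\le2^r\mu_k$. The conditional covariance $\Gamma_k'$ of $\xi'_k$ satisfies
\[
D_k:=\Gamma_k-\Gamma_k'=\E_k[\xi_k\xi_k^\top1_{|\xi_k|>1}]+c_kc_k^\top\succeq0,\qquad\tr D_k\le2\mu_k .
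\]
Take independent standard Gaussian vectors $\gamma_k$, adjoin $\gamma_1,\dots,\gamma_k$ to $\G_k$, and set $\hat\xi_k=\xi'_k+D_k^{1/2}\gamma_k$. Orthogonality of martingale differences gives $\E|\sum_k(\hat\xi_k-\xi_k)|^2\le3$.

\emph{Replacement.}
Put $\Sigma_k=4I+\sum_{i>k}\Gamma_i$ and $T_k=\sum_{i\le k}\hat\xi_i+G_k$, where $G_k\sim N(0,\Sigma_k)$ is independent of everything else. Condition on $\G_{k-1}$ and let $\chi_k\sim N(0,\Gamma'_k)$. The laws of $T_k$ and $T_{k-1}$ arise from those of $G_k+\xi_k'$ and $G_k+\chi_k$ by a common translation and by convolution with $N(0,D_k)$. Lemma~\ref{lem:one}, with $\Sigma=\Sigma_k$, therefore bounds their conditional distance.

Let $r'=r/(r-1)$. Since $\Gamma_k\preceq I$, we have $\Sigma_k^{-1}\preceq\frac54\Sigma_{k-1}^{-1}$. Young's inequality $|z|s^{-1}\le|z|^r+s^{-r'}$, applied to each eigenvalue $s$ of $\Sigma_{k-1}$, now gives
\[
|z|\,z^\top\Sigma_k^{-1}z\le\tfrac54\big(|z|^{r+2}+z^\top\Sigma_{k-1}^{-r'}z\big).
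\]
For $z=\xi'_k$, use $|\xi_k'|\le2$ and $\E_k|\xi'_k|^{r+2}\le2^{r+2}\mu_k$. For $z=\chi_k$, use Cauchy--Schwarz together with the Gaussian bounds
\begin{gather*}
\E_ke^{|\chi_k|^2/4}\le\sqrt2,\qquad
\big(\E_k|\chi_k|^{2r+4}\big)^{1/2}\le C_r(\tr\Gamma_k)^{(r+2)/2}\le C_r\mu_k,\\
\big(\E_k(\chi_k^\top\Sigma_{k-1}^{-r'}\chi_k)^2\big)^{1/2}\le\sqrt3\,\tr(\Gamma_k'\Sigma_{k-1}^{-r'}).
\end{gather*}
Since $\Gamma'_k\preceq\Gamma_k$, the resulting bound is deterministic. Removing the conditioning gives
\begin{equation}\label{eq:swap}
\W(T_k,T_{k-1})\le C_r\big\{\mu_k+\tr(\Gamma_k\Sigma_{k-1}^{-r'})\big\}.
\end{equation}

\emph{Summation.}
The map $\Sigma\mapsto\tr\Sigma^{1-r'}$ is convex on positive definite matrices, being the trace of a convex function. Its gradient is $(1-r')\Sigma^{-r'}$. As $\Sigma_k=\Sigma_{k-1}-\Gamma_k$,
\[
(r'-1)\tr(\Gamma_k\Sigma_{k-1}^{-r'})\le\tr\Sigma_k^{1-r'}-\tr\Sigma_{k-1}^{1-r'} .
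\]
The right side telescopes to at most $d$. Hence \eqref{eq:swap} gives $\W(T_N,T_0)\le C_r\{1+(r-1)d\}$. Removing the summand $N(0,4I)$ from $T_N$ and from $T_0$ costs at most $4\sqrt d$, and undoing the truncation costs at most $\sqrt3$.
\end{proof}

\begin{lemma}[Changing a covariance]\label{lem:freeze}
Let $S,\bar S\in\R^{d\times q}$. Let $\varepsilon$ be centred with covariance $SS^\top$, and let $\gamma\sim N(0,I_q)$ be independent of it. There is a Borel function $\tilde\varepsilon$ of $(S,\bar S,\varepsilon,\gamma)$ that is centred, has covariance $\bar S\bar S^\top$, and satisfies
\[
\|\tilde\varepsilon-\varepsilon\|_2\le3\sqrt q\,|S-\bar S|,\qquad
\|\tilde\varepsilon\|_r\le2\|\varepsilon\|_r+C_{r,q}|\bar S|\quad(r\ge2).
\]
\end{lemma}

\begin{proof}
Put $\delta=|S-\bar S|$. Let $J$ be the spectral projection of $S^\top S$ onto $(\delta^2,\infty)$, and let $S^+$ be the pseudoinverse of $S$. Define
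\[
\eta=JS^+\varepsilon+(I-J)\gamma,\qquad\tilde\varepsilon=\bar S\eta .
\]
The covariance of $S^+\varepsilon$ is the projection $S^+S$, whose range contains that of $J$. So $\eta$ has covariance $I_q$. Since $SS^+\varepsilon=\varepsilon$ almost surely,
\[
\tilde\varepsilon-\varepsilon=(\bar S-S)\eta+S(I-J)(\gamma-S^+\varepsilon).
\]
The first bound follows from $\|S(I-J)\|_{\rm op}\le\delta$. The second follows from
\[
\|\bar SJS^+\|_{\rm op}\le\|SJS^+\|_{\rm op}+\delta\|JS^+\|_{\rm op}\le2 .\qedhere
\]
\end{proof}

\section{Proof of the Square-Root Transfer Theorem}\label{app:main}

We first treat one window with a deterministic starting point. We then average over that point and chain the windows.

\subsection{Finite-window comparison}

\begin{proposition}\label{prop:window}
Let Assumption~\ref{ass:main} hold, let $2\le r\le p$, and put $\theta=1-2/r$. If $X_m=x$ is deterministic and $m\le n\le N_T(m)$, then
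\[
\W(X_n,Z_{t_n}^{t_m,x})+\Big|\sqrt{\E V(X_n)}-\sqrt{P_{t_m,t_n}V(x)}\Big|\le C\br x^{1+v/2+(\kappa+1)\theta}\,\ell_{m,n}.
\]
\end{proposition}

\begin{proof}
Unmarked sums run over $m\le k<n$. Put $a=\br x$, $\ell=\ell_{m,n}$ and $\omega=(\sum\alpha_k^2)^{1/2}\le C$. H\"older's inequality gives $\omega^2\le(\sum\alpha_k)^{(r-2)/(r-1)}\ell^{r/(r-1)}$. Also $1+\theta\le2$ and $2+2\theta\le r\le p$. Therefore
\begin{equation}\label{eq:omega}
\omega^2+\omega^{p/2}\le C\omega^{1+\theta}\le C\ell .
\end{equation}

\emph{Size of the fluctuations.}
Let $\bar x_m=x$, $\bar x_{k+1}=\bar x_k+\alpha_kb(\bar x_k)$ and $\Delta_k=X_k-\bar x_k$. At step $k$, each of $\br{\bar x_k}$ and $\|\br{X_k}\|_p$ grows by a factor of at most $1+C\alpha_k$. Both are thus at most $Ca$ on the window, as is $\|\varepsilon_{k+1}\|_p$. The Burkholder and Minkowski inequalities give
\[
\Big\|\sum_{i=m}^{k-1}\alpha_i\varepsilon_{i+1}\Big\|_p\le C\Big(\sum_{i=m}^{k-1}\alpha_i^2\|\varepsilon_{i+1}\|_p^2\Big)^{1/2}\le Ca\omega .
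\]
Since $b$ is Lipschitz, the discrete Gr\"onwall inequality yields
\begin{equation}\label{eq:delta}
\|\Delta_k\|_p\le Ca\omega,\qquad m\le k\le n .
\end{equation}

\emph{Linearization.}
Let $\mathcal R_k=b(X_k)-b(\bar x_k)-Db(\bar x_k)\Delta_k$. We always have $|\mathcal R_k|\le C|\Delta_k|$. If $|\Delta_k|\le a$, then also $|\mathcal R_k|\le Ca^\kappa|\Delta_k|^2$. Interpolating in that case, and using $a\ge1$ otherwise, we get $|\mathcal R_k|\le Ca^{\kappa\theta}|\Delta_k|^{1+\theta}$. By \eqref{eq:omega} and \eqref{eq:delta},
\begin{equation}\label{eq:rem}
\|\mathcal R_k\|_2\le Ca^{1+(\kappa+1)\theta}\ell .
\end{equation}
Define the deterministic matrices
\[
\Psi_k=(I+\alpha_{n-1}Db(\bar x_{n-1}))\cdots(I+\alpha_{k+1}Db(\bar x_{k+1})),\qquad\Psi_{n-1}=I .
\]
They satisfy $\|\Psi_k\|_{\rm op}\le C$, and
\begin{equation}\label{eq:lin}
X_n=\bar x_n+\sum\alpha_k\Psi_k\varepsilon_{k+1}+\sum\alpha_k\Psi_k\mathcal R_k .
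\end{equation}

\emph{Freezing the covariance.}
Adjoin a fresh standard Gaussian vector $\gamma_{k+1}$ to the filtration at each time $k+1$. On $\{|\Delta_k|\le a\}$, define $\tilde\varepsilon_{k+1}$ by Lemma~\ref{lem:freeze}, applied conditionally on $\F_k$ with $S=\sigma(X_k)$ and $\bar S=\sigma(\bar x_k)$. On this event $\br{X_k}\le Ca$. On its complement, set $\tilde\varepsilon_{k+1}=\sigma(\bar x_k)\gamma_{k+1}$, and note that $|\sigma(X_k)|+|\sigma(\bar x_k)|\le C|\Delta_k|$ there. In both cases $\tilde\varepsilon_{k+1}$ is conditionally centred with covariance $A(\bar x_k)$, and
\[
\E[|\tilde\varepsilon_{k+1}|^r\mid\F_k]\le Ca^r,\qquad
\E[|\tilde\varepsilon_{k+1}-\varepsilon_{k+1}|^2\mid\F_k]\le C|\Delta_k|^2 .
\]
By orthogonality and \eqref{eq:delta}, replacing $\varepsilon$ by $\tilde\varepsilon$ in \eqref{eq:lin} costs at most $Ca\omega^2\le Ca\ell$ in $L^2$. Proposition~\ref{prop:clt} applies to the differences $\alpha_k\Psi_k\tilde\varepsilon_{k+1}$ with $\mu_k=C(a\alpha_k)^r$. Together with \eqref{eq:rem}, it gives
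\begin{equation}\label{eq:gauss}
\W(X_n,\nu)\le Ca^{1+(\kappa+1)\theta}\ell,\qquad
\nu:=N\Big(\bar x_n,\sum\alpha_k^2\Psi_kA(\bar x_k)\Psi_k^\top\Big).
\end{equation}

\emph{The diffusion.}
Write $Z=Z^{t_m,x}$, and define $\hat Z_m=x$ and
\[
\hat Z_{k+1}=\hat Z_k+\alpha_kb(\hat Z_k)+\sqrt{\alpha_k}\,\sigma(\hat Z_k)(B_{t_{k+1}}-B_{t_k}).
\]
This recursion has the form \eqref{eq:sa} and satisfies Assumption~\ref{ass:main} with a larger $L$. So \eqref{eq:delta} and \eqref{eq:gauss} hold for $\hat Z$, with the same $\bar x_k$ and $\nu$.

The standard moment bound for Lipschitz SDEs gives $\|\br{Z_t}\|_p\le Ca$ on the window. By the Burkholder--Davis--Gundy inequality, $\|Z_t-Z_{t_k}\|_p\le Ca\alpha_k$ for $t\in[t_k,t_{k+1}]$. The same inequality shows that $e_k=\|Z_{t_k}-\hat Z_k\|_p$ satisfies
\[
e_{k+1}\le e_k+C\alpha_k(e_k+a\alpha_k).
\]
Hence $e_n\le Ca\omega^2$. We conclude that
\begin{equation}\label{eq:XZ}
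\W(X_n,Z_{t_n})\le Ca^{1+(\kappa+1)\theta}\ell,\qquad\|Z_{t_n}-\bar x_n\|_p\le Ca\omega .
\end{equation}

\emph{The observable.}
Let $\pi$ be the nearest-point projection onto the closed ball of radius $a$ about $\bar x_n$. The function $\sqrt V\circ\pi$ is $Ca^{v/2}$-Lipschitz. Its $L^2$ norms under the laws of $X_n$ and $Z_{t_n}$ therefore differ by at most $Ca^{v/2}\W(X_n,Z_{t_n})$.

Outside the ball, $\br y+\br{\pi y}\le C|y-\bar x_n|$. Since $p\ge v+2$, for every $y$ we have
\[
\big|\sqrt{V(y)}-\sqrt{V(\pi y)}\big|^2\le C|y-\bar x_n|^{v+2}1_{|y-\bar x_n|>a}\le Ca^{v+2-p}|y-\bar x_n|^p .
\]
By \eqref{eq:omega}, \eqref{eq:delta} and \eqref{eq:XZ}, removing $\pi$ changes either norm by at most $Ca^{1+v/2}\omega^{p/2}\le Ca^{1+v/2}\ell$. This completes the proof.
\end{proof}

\subsection{Restarting over successive windows}

\begin{lemma}\label{lem:iterate}
Suppose that nonnegative sequences satisfy
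\[
u_{j+1}\le(R_ju_j^2+G_j)^{1/2}+\delta_j,\qquad E_{j+1}=R_jE_j+G_j,\qquad e_{j+1}=\sqrt{R_j}\,e_j+\delta_j .
\]
If $u_0\le\sqrt{E_0}+e_0$, then $u_j\le\sqrt{E_j}+e_j$ for all $j$.
\end{lemma}

\begin{proof}
The triangle inequality in $\R^2$ gives $\{R(\sqrt E+e)^2+G\}^{1/2}\le(RE+G)^{1/2}+\sqrt R\,e$. Now use induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:main}(ii) remains true for the natural filtration of $(X_m,\dots,X_n)$. It therefore holds under the conditional law given $X_m=x$, for almost every $x$. Apply Proposition~\ref{prop:window} under that law, square, and integrate over $x$. By \eqref{eq:adm}, the squared weight is at most $\br x^p$. Convexity of $\W^2$ bounds the first term of \eqref{eq:window}. The reverse triangle inequality in $L^2$, for the law of $X_m$, bounds the second.

For \eqref{eq:global}, fix $n$ and put $n_j=m_j\wedge n$ and $u_j=\sqrt{\E V(X_{n_j})}$. By \eqref{eq:window} and \eqref{eq:env}, Lemma~\ref{lem:iterate} applies with $E_0=\E V(X_0)$, $e_0=0$ and
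\[
R_j=R(t_{n_j},t_{n_{j+1}}),\qquad
G_j=\int_{t_{n_j}}^{t_{n_{j+1}}}R(s,t_{n_{j+1}})g(s)\,ds,\qquad
\delta_j=C\sqrt{M_p}\,\ell_{n_j,n_{j+1}} .
\]
Since $R$ is multiplicative, $E_j=\cE_{n_j}$. Once $n_j=n$, the quantity $e_j$ is the last term of \eqref{eq:global}.
\end{proof}

\section{Smooth Lyapunov functions and Markovian noise}\label{app:smooth}

We begin with a weighted form of Glaeser's inequality.

\begin{lemma}\label{lem:glaeser}
Let $V\in C^2$ be nonnegative, with $|\nabla V(0)|\le L$ and $|\nabla^2V(x)|\le L\br x^v$. Then $|\nabla V(x)|^2\le C\br x^vV(x)$, and Assumption~\ref{ass:main}(iii) holds with a larger constant.
\end{lemma}

\begin{proof}
Integrating the Hessian gives $|\nabla V(x)|\le2L\br x^{v+1}$. Put $c=2^{v+1}L\br x^v$ and $z=-\nabla V(x)/c$. Then $|z|\le\br x$, so $|\nabla^2V|\le c$ on the segment from $x$ to $x+z$. Hence $0\le V(x+z)\le V(x)-|\nabla V(x)|^2/(2c)$. It follows that $|\nabla\sqrt{V+\delta}|\le C\br x^{v/2}$ for every $\delta>0$. Integrate along a segment and let $\delta\downarrow0$.
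\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $Y,Y',Y''$ be random vectors with $L^p$ norms at most $C$. Lemma~\ref{lem:glaeser} and H\"older's inequality give
\begin{equation}\label{eq:root}
\big|\sqrt{\E V(Y)}-\sqrt{\E V(Y')}\big|\le C\|Y-Y'\|_p,\qquad
\E\big[|Y''||\nabla V(Y)|\big]\le C\sqrt{\E V(Y)} .
\end{equation}
The other remainders below are products of total degree at most $v+2+\beta\le p$, where $Q$ and $S$ have degree two. H\"older's inequality bounds their expectations.

\emph{Removing the telescoping noise.}
Put $Y_n=X_n+\alpha_nU_n$ and $y_n=\E V(Y_n)$. Fix $n$ and write $h=\alpha_n$. Then
\begin{equation}\label{eq:Y}
Y_{n+1}=Y_n+h\{b(Y_n)+\zeta_{n+1}\}+h^2\tilde\rho_{n+1},
\end{equation}
where
\[
\tilde\rho_{n+1}=\rho_{n+1}+\frac{b(X_n)-b(Y_n)}h+\frac{\alpha_{n+1}-h}{h^2}\,U_{n+1},\qquad\|\tilde\rho_{n+1}\|_p\le C .
\]
Set $\bar Y_s=Y_n+sb(Y_n)$ for $0\le s\le h$, and $\delta_n=h^2\sqrt{y_n}+h^{2+\beta}$. By \eqref{eq:root}, the values of $\sqrt{\E V}$ at $\bar Y_s$, at $\bar Y_h+h\zeta_{n+1}$ and at $Y_{n+1}$ are all within $Ch$ of $\sqrt{y_n}$. The last two are within $Ch^2$ of each other. Consequently
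\begin{equation}\label{eq:s1}
y_{n+1}=\E V(\bar Y_h+h\zeta_{n+1})+O(\delta_n).
\end{equation}

\emph{The noise term.}
Expand $V$ about $\bar Y_h$, which is $\F_n$-measurable. The linear term has mean zero. In the integral remainder, replace the Hessian by $\nabla^2V(Y_n)$, using its H\"older bound. This gives
\[
\E V(\bar Y_h+h\zeta_{n+1})=\E V(\bar Y_h)+\tfrac12h^2\E[\nabla^2V(Y_n):\zeta_{n+1}\zeta_{n+1}^\top]+O(h^{2+\beta}).
\]
Define $c_n=\frac12\alpha_n^2\E[\nabla^2V(Y_n):Q_n]=O(\alpha_n^2)$. We have $\|Y_{n+1}-Y_n\|_p\le Ch$, and $|\alpha_{n+1}^2-h^2|\le Ch^3$ unless $Q\equiv0$. Therefore
\[
\tfrac12h^2\E[\nabla^2V(Y_n):Q_{n+1}]=c_{n+1}+O(h^{2+\beta}).
\]
Insert the covariance identity of Assumption~\ref{ass:smooth}(ii). Both $X_n$ and $Y_n$ are within $Ch$ of $\bar Y_s$ in $L^p$, so
\begin{equation}\label{eq:s2}
\E V(\bar Y_h+h\zeta_{n+1})=\E V(\bar Y_h)+\frac h2\int_0^h\E(A:\nabla^2V)(\bar Y_s)\,ds+c_n-c_{n+1}+O(h^{2+\beta}).
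\end{equation}

\emph{The drift term.}
Since $|b(\bar Y_s)-b(Y_n)|\le Lh|b(Y_n)|$, the second part of \eqref{eq:root} gives
\begin{equation}\label{eq:s3}
\E V(\bar Y_h)-y_n=\int_0^h\E[b(Y_n)\cdot\nabla V(\bar Y_s)]\,ds=\int_0^h\E(b\cdot\nabla V)(\bar Y_s)\,ds+O(\delta_n).
\end{equation}
Put $z_n=y_n+c_n$. Combining \eqref{eq:s1}--\eqref{eq:s3}, we obtain
\begin{equation}\label{eq:dynkin}
z_{n+1}-z_n=\int_0^h\E\,\cL_{t_n+s}V(\bar Y_s)\,ds+O(\delta_n).
\end{equation}

\emph{The Lyapunov inequality.}
By \eqref{eq:root}, the integrand in \eqref{eq:dynkin} is $O(\sqrt{y_n}+h)$. Multiplying it by $R(t_n+s,t_{n+1})=1+O(h)$ thus changes the integral by $O(\delta_n)$. We then apply \eqref{eq:gen}. Its last term contributes $O(\delta_n)$ by Cauchy--Schwarz, and $\E V(\bar Y_s)\ge y_n-Ch\sqrt{y_n}$. Write
\[
R_n=R(t_n,t_{n+1}),\qquad G_n=\int_{t_n}^{t_{n+1}}R(s,t_{n+1})g(s)\,ds .
\]
We have $\int_{t_n}^{t_{n+1}}R(s,t_{n+1})\lambda(s)\,ds=1-R_n$ and $(1-R_n)|c_n|\le Ch^3$. Hence
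\begin{equation}\label{eq:rec}
z_{n+1}\le R_nz_n+G_n+C\alpha_n^2\sqrt{y_n}+C\alpha_n^{2+\beta}.
\end{equation}
If $U\equiv Q\equiv0$, then $z_n=y_n=\E V(X_n)$, and iterating \eqref{eq:rec} gives \eqref{eq:additive}. Here and below, sums become integrals because $R(t_{k+1},t_n)\le e^{L\alpha_{\max}}R(s,t_n)$ for $s\in[t_k,t_{k+1}]$.

In general, put $u_n=\sqrt{\max(z_n,0)}$. Then $|u_n-\sqrt{y_n}|\le C\alpha_n$, and so $|u_n-\sqrt{\E V(X_n)}|\le C\alpha_n$ by \eqref{eq:root}. Since $R_n\ge e^{-L\alpha_{\max}}$, completing the square in \eqref{eq:rec} gives
\[
u_{n+1}\le\big(R_nu_n^2+G_n+C\alpha_n^{2+\beta}\big)^{1/2}+C\alpha_n^2 .
\]
Lemma~\ref{lem:iterate}, with $E_0=\E V(X_0)$ and $e_0=C\alpha_0$, now yields \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:markov}]
Since $K_x-K_y$ annihilates constants,
\[
K_x^j-K_y^j=\sum_{i=0}^{j-1}K_y^{j-1-i}(K_x-K_y)(K_x^i-\Pi_x).
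\]
Letting $j\to\infty$ gives $\|\Pi_x-\Pi_y\|_{\rm op}\le C\|K_x-K_y\|_{\rm op}$. The operators
\[
H_x=(I-K_x+\Pi_x)^{-1}=I+\sum_{j\ge1}(K_x^j-\Pi_x)
\]
are uniformly bounded and satisfy $(I-K_x)H_x=I-\Pi_x$. The resolvent identity gives $\|H_x-H_y\|_{\rm op}\le C\|K_x-K_y\|_{\rm op}$.

For $j=1,2$, let $\mathcal C_j$ be the class of measurable functions $\phi$ such that, uniformly in $z$,
\[
|\phi(x,z)|\le C\br x^j,\qquad|\phi(x,z)-\phi(y,z)|\le C(\br x+\br y)^{j-1}|x-y| .
\]
By the preceding bounds, applying $K_x$, $\Pi_x$ or $H_x$ to $\phi(x,\cdot)$ preserves each class. A product of two members of $\mathcal C_1$ lies in $\mathcal C_2$. Thus $b$, $\hat F=HF$ and $u=K\hat F$ lie in $\mathcal C_1$, while $c=K(\hat F\hat F^\top)-uu^\top$, $A=\Pi c$ and $\hat c=Hc$ lie in $\mathcal C_2$. This proves (i). Define
\begin{gather*}
U_n=u(X_n,\Theta_n),\qquad\zeta_{n+1}=\hat F(X_n,\Theta_{n+1})-U_n,\qquad
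\alpha_n\rho_{n+1}=U_{n+1}-u(X_n,\Theta_{n+1}),\\
Q_n=\hat c(X_n,\Theta_n),\qquad\alpha_nS_n=\E[Q_{n+1}-\hat c(X_n,\Theta_{n+1})\mid\F_n].
\end{gather*}
Then $\zeta_{n+1}$ is conditionally centred with covariance $c(X_n,\Theta_n)$. The two identities in (ii) follow from $F-b=\hat F-u$ and $c-A=\hat c-K\hat c$. Since $|X_{n+1}-X_n|\le C\alpha_n\br{X_n}$,
\begin{equation}\label{eq:path}
|U_n|+|\zeta_{n+1}|+|\rho_{n+1}|\le C\br{X_n},\qquad|Q_n|+|S_n|\le C\br{X_n}^2 ,
\end{equation}
which gives the moment bounds.

Finally, for fixed $x$ the same decomposition writes $\sum_k\{F(x,\Theta_k^x)-b(x)\}$ as a bounded term plus a martingale whose increments have covariance $\Pi_xc(x,\cdot)$. Hence $A$ is the stated limit.
\end{proof}

\noindent\emph{Stability in the PL example.}
Suppose that $\mathcal M$ is bounded, and put $\Phi=(1+f)^2$. Quadratic growth and the bounded Hessian of $f$ give $\Phi\asymp\br x^4$, $|\nabla\Phi|\le C\br x^3$ and $|\nabla^2\Phi|\le C\br x^2$. Moreover,
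\[
b\cdot\nabla\Phi\le-4\mu f(1+f)\le-2\mu(\Phi-1).
\]
The bounds \eqref{eq:path} do not use $M_p$. For large $n$ they show that $\br{X_n}\asymp\br{Y_n}$ and $|\zeta_{n+1}|+|\tilde\rho_{n+1}|\le C\br{Y_n}$. Taylor's formula applied to \eqref{eq:Y} then gives, for large $n$,
\[
\E[\Phi(Y_{n+1})\mid\F_n]\le(1-2\mu\alpha_n+C\alpha_n^2)\Phi(Y_n)+2\mu\alpha_n\le(1-\mu\alpha_n)\Phi(Y_n)+2\mu\alpha_n .
\]
The finitely many earlier steps satisfy $\br{X_{n+1}}\le C\br{X_n}$. Hence $\sup_n\E\Phi(Y_n)<\infty$, and $M_4<\infty$.

\section{Proof of the lower bounds}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We use throughout that $(1-h)^k\ge1/4$ for $0\le k\le N$.

\emph{Part (a).}
Let $d=1$, $b(x)=-x$, $X_0=0$ and $\ell=h^{1-1/p}$. Fix $\tau\in(0,1/2)$. Let the $\varepsilon_n$ be i.i.d., equal to each of $\pm h^{-1/p}$ with probability $\tau h/2$, and zero otherwise. Then $\E|\varepsilon_n|^p=\tau$, $\sigma^2=\tau\ell^2/h\le1$, and $\|X_n\|_p\le1$ by Minkowski's inequality.

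Take $V(x)=\ell^2\phi(x/\ell)$ with $\phi(y)=y^4\br y^{-3}$. We have
\[
\phi'(y)=(4y^3+y^5)\br y^{-5},\qquad\phi''(y)=(12y^2-3y^4)\br y^{-7}.
\]
So $V'$ and $V''$ are bounded uniformly in $h$, and the assumptions hold with $v=\kappa=0$. Also $y\phi'\ge\phi$ and $\phi''\le12\sqrt\phi$. With $y=x/\ell$,
\[
\cL_tV=\ell^2\big(-y\phi'+\tfrac\tau2\phi''\big)\le\ell^2\big(-\phi+6\tau\sqrt\phi\big)\le-\tfrac12V+18\tau^2\ell^2 .
\]
Hence $\sqrt{\cE_n}\le6\tau\ell$.

Let $n\ge N$. Exactly one of the last $N$ noise variables is nonzero with probability $\tau(1-\tau h)^{N-1}\ge\tau/2$. That variable contributes at least $\ell/4$ in absolute value to $X_n$. The contribution of the earlier steps is independent and symmetric, so $\mathbb P(|X_n|\ge\ell/4)\ge\tau/4$. Since $\phi$ increases in $|y|$,
\[
\sqrt{\E V(X_n)}-\sqrt{\cE_n}\ge\ell\Big(\tfrac12\sqrt{\tau\phi(1/4)}-6\tau\Big).
\]
The bracket is positive for a sufficiently small absolute constant $\tau$.

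\emph{Part (b).}
Take $p=2+\beta$ in part (a), and replace $V$ by $\ell^\beta V$. Since $\phi''$ is bounded and Lipschitz, the new Hessian $\ell^\beta\phi''(x/\ell)$ is bounded and $\beta$-H\"older uniformly in $h$. The gap becomes $c\ell^{p/2}=ch^{(1+\beta)/2}$.

\emph{Part (c).}
Write points of $\R^2$ as $(x,u)$, and let $\psi(x)=\br x$. Take
\[
b(x,u)=\big(-x,\ \psi(x)^{-1}-u\big),\qquad w=u-\psi(x),\qquad V=w^2,\qquad X_0=(1,\sqrt2).
\]
The drift has bounded derivatives of every positive order, and the iterates are bounded uniformly in $h$. Both assumptions hold with $v=1$, $\kappa=0$, $\beta=1$ and any $p\ge4$. Since $\psi-x\psi'=1/\psi$, we have $b\cdot\nabla w=-w$. So $\cL_tV=-2V$ and $\cE_n=0$.

Along the recursion, $x_k=(1-h)^k$, $w_0=0$ and
\[
w_{k+1}=(1-h)w_k-\big\{\psi(x_k-hx_k)-\psi(x_k)+hx_k\psi'(x_k)\big\}.
\]
On $[0,1]$ we have $\psi''\ge2^{-3/2}$, so the term in braces is at least $c'h^2$ for $k<N$. Therefore $-w_N\ge Nc'h^2/4=c'h/4$.
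\end{proof}

\end{document}
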